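# The optimal almost sure breakdown point of equivariant multivariate regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Affine equivariance; breakdown point; exact fit; Helly's theorem; projection depth.

*MSC 2010:* Primary 62J05; secondary 62G35

*Abstract:* For $n\ge p+q+3$ observations on $p$ predictors and $q$ responses, we determine the largest finite sample breakdown point that a measurable, regression and affine equivariant estimator can have at almost every sample. It is given by a finite extremal problem for families of sets, which we evaluate explicitly to within $13n^{2/3}$ observations. The optimum equals $\lfloor (n-p+1)/2\rfloor/n$ when $n\ge\max\{3p+4q,\min(3p+14q/3,\,2p+5q)\}$, and for large $q$ this threshold is sharp up to an additive constant. The optimum is attained by a constrained version of depth-weighted regression, whose definition involves exponentially many subsamples. In fixed dimension, and under mild conditions, the constraints are inactive with probability tending to one.

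*Résumé:* Pour $n\ge p+q+3$ observations, $p$ covariables et $q$ réponses, nous déterminons le plus grand point de rupture qu'un estimateur mesurable et équivariant de la régression multivariée puisse avoir en presque tout échantillon. Cette valeur est donnée par un problème combinatoire fini. Elle est atteinte par une version contrainte de la régression pondérée par la profondeur.

## 1. INTRODUCTION

Consider observations $\mathbf z_j=(\mathbf y_j,\mathbf x_j)$, $1\le j\le n$, on $q\ge1$ responses and $p\ge0$ predictors, to which we fit the model
$$\mathbf Y=\boldsymbol\alpha+\mathbf B^\top\mathbf X+\mathbf e .$$
We write $d=p+q$. The case $p=0$ is the multivariate location problem. The breakdown point (BP) of an estimator of $(\mathbf B,\boldsymbol\alpha)$ at a sample is the least fraction of observations whose replacement can make the estimate unbounded (Donoho & Huber, 1983). We ask how large a BP an equivariant estimator can have with probability one when the data have a density.

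Dutta & Genton (2017) estimated the coefficients from a location vector and a scatter matrix weighted by projection depth. Their estimator, DWR-PD, is equivariant. Under symmetry assumptions it is consistent and has a bounded influence function. Their Proposition 3 gives its BP, for a sample in general position from a continuous distribution, as
$$\lfloor (n-p-q+1)/2\rfloor/n. \tag{1}$$
They describe this as the best value for an affine equivariant estimator. It is the best value for a scatter matrix (Davies, 1987). For the coefficients, however, the classical upper bound is
$$\lfloor (n-p+1)/2\rfloor/n; \tag{2}$$
see Rousseeuw & Leroy (1987) and, for several responses, Müller (2013). The gap is about $q/2$ observations. A similar loss appears in the BPs established for regression based on the minimum covariance determinant (Rousseeuw et al., 2004), least trimmed squares (Agulló, Croux, & Van Aelst, 2008) and MM estimation (Kudraszow & Maronna, 2011).

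The gap is an old problem even for $p=0$. Davies & Gather (2005) noted that a BP of $1/2$ can be reached at certain samples. Rousseeuw (2005) showed that (1) cannot be exceeded by location estimators that keep away from the boundary of the convex hull of the data. He recorded the value $\lfloor (n-q+2)/2\rfloor/n$ for the projection median of Zuo (2003) as the only improvement on (1). He also pointed out that Zuo (2004) reaches (2) only when all the outliers are required to coincide.

We find the exact almost sure optimum $m^*/n$ for all $p$, $q$ and $n\ge d+3$. It is never below $\lfloor (n-d+2)/2\rfloor/n$, and it equals (2) for large $n$. When $q$ is proportional to $n$, it can differ from both (1) and (2) by an amount that does not tend to zero.

Section 2 defines $m^*$, constructs an optimal estimator and states the main result, Proposition 3. Section 3 evaluates $m^*$, and Section 4 discusses the limitations of the results. All proofs are in the Appendix.

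## 2. ROBUST REGRESSION AND BLOCKING FAMILIES

Throughout, $n\ge d+3$, and "almost every" refers to Lebesgue measure. A *fit* is an affine map $\theta(\mathbf x)=\boldsymbol\alpha+\mathbf B^\top\mathbf x$. An *estimator* is a Borel map that assigns a fit to every sample whose predictors affinely span $\mathbb R^p$. For sets $S_i$ we write $S_I=\bigcap_{i\in I}S_i$. For integers $u\ge1$ we put
$$w_u=(u-1)(d+1)+p=u(d+1)-(q+1).$$

Subsets $S_0,\dots,S_t$ of $\{1,\dots,n\}$, with $1\le t\le q$, form a *blocking family* if:

- **(B1)** $|S_I|\le d+2-|I|$ for every $I\subset\{0,\dots,t\}$ with $|I|\ge2$;
- **(B2)** $\sum_{k=1}^u|S_0\cap S_{P_k}|\le w_u$ for every partition of $\{1,\dots,t\}$ into nonempty blocks $P_1,\dots,P_u$.

Both conditions are preserved when the sets are made smaller. Define
$$m^*=\min\{m:\text{ there is a blocking family of sets of size }n-m\}. \tag{3}$$

Informally, $S_0$ indexes the clean observations, and the outliers are placed so that each other $S_i$ lies on a hyperplane. Condition (B1) allows this, and (B2) allows the hyperplanes to meet far from the clean data. For example, take $n=7$, $p=0$, $q=2$ and the sets $\{1,2,3,4\}$, $\{1,2,5,6\}$, $\{3,5,6,7\}$. Two nearly parallel lines then carry four points each, with outliers 5 and 6 at their distant intersection. The underlying connection between exact fit and breakdown is classical (Rousseeuw & Leroy, 1987).

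To construct the estimator, let $\mathcal A$ be the $(d+1)$-dimensional space of real affine functions of $(\mathbf y,\mathbf x)$. Let $\mathcal A_x$ be the subspace of functions of $\mathbf x$ alone. For $f\in\mathcal A$, an index set $S$ and a fit $\theta$, put
$$\|f\|_S=\max_{j\in S}|f(\mathbf z_j)|,\qquad f^\theta(\mathbf x)=f\{\theta(\mathbf x),\mathbf x\},\qquad \rho_S(\theta)=\sup_{f\ne0}\frac{\|f^\theta\|_S}{\|f\|_S}.$$
An empty maximum is zero. We use $\rho_S$ only when the observations in $S$ do not lie on a hyperplane. Note that $f^\theta\in\mathcal A_x$, and that $\phi^\theta=\phi$ for $\phi\in\mathcal A_x$.

Let $h^*=n-m^*+1$. A set $S$ of size $h^*$ is *regular* if its observations do not lie on a hyperplane and the following hold for some finite $\kappa\ge n$:

- **(K1)** $\|f\|_S\le\kappa\|f\|_J$ for all $f\in\mathcal A$ and $J\subset S$ with $|J|=d+1$.
- **(K2)** $\|\phi\|_S\le\kappa\|\phi\|_J$ for all $\phi\in\mathcal A_x$ and $J\subset S$ with $|J|=p+1$.
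- **(K3)** Let $R_1,\dots,R_t\subset S$, $1\le t\le q$, have at most $d$ elements each, and let $\sum_{k=1}^u|R_{P_k}|>w_u$ for some partition of $\{1,\dots,t\}$. Then, for all $f_0,\dots,f_t\in\mathcal A$ whose sum $\phi$ lies in $\mathcal A_x$,
$$\|\phi\|_S\le\kappa\Big(\|f_0\|_S+\sum_{i=1}^t\|f_i\|_{R_i}\Big).$$

Let $\kappa_S$ be the least such $\kappa$, and define
$$\mathcal C=\{\theta:\rho_S(\theta)\le3^q\kappa_S^{q+4}\text{ for every regular }S\}.$$

Let $\mathbf T_n^0$ be an initial estimator. Our main example is DWR-PD, replaced by least squares at samples where it is undefined. If no set is regular, put $\mathbf T_n^*=\mathbf T_n^0$. Otherwise, with $\theta^0$ denoting the initial fit, put
$$\mathbf T_n^*=\arg\min_{\theta\in\mathcal C}\sum_{j=1}^n\{\theta(\mathbf x_j)-\theta^0(\mathbf x_j)\}^\top\mathbf V^{-1}\{\theta(\mathbf x_j)-\theta^0(\mathbf x_j)\}, \tag{4}$$
where $\mathbf V$ is the cross-product matrix of the least squares residuals. The idea of confining an estimator to a robustly determined set also appears in Maronna & Yohai (2015).

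### 2.1. Affine Equivariance

Consider the maps $(\mathbf y,\mathbf x)\mapsto(\mathbf A\mathbf y+\boldsymbol\Gamma\mathbf x+\mathbf b,\ \mathbf C\mathbf x+\mathbf c)$ with $\mathbf A$ and $\mathbf C$ nonsingular. An estimator is *equivariant* if applying such a map to the sample applies the same map to the graph of the fit. This combines regression, $\mathbf y$-affine and $\mathbf x$-affine equivariance. The first two correspond to the subgroup $G$ of maps that leave $\mathbf x$ unchanged.

**Proposition 1** *The set $\mathcal C$ is nonempty at every sample, and $\mathbf T_n^*$ is a well-defined estimator. It is equivariant if $\mathbf T_n^0$ is.*

### 2.2. Consistency

**Proposition 2** *Fix $p$ and $q$. Let the observations be i.i.d. from a distribution that has a finite first moment and gives every hyperplane probability less than $1/2$. If $\mathbf T_n^0$ is bounded in probability, then $P(\mathbf T_n^*=\mathbf T_n^0)\to1$.*

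Under these conditions $\mathbf T_n^*$ inherits the consistency, and any limiting distribution, of the initial estimator.

### 2.3. Breakdown Point

**Proposition 3** *Let $p\ge0$, $q\ge1$ and $n\ge p+q+3$.*

*(i) For every initial estimator, the BP of $\mathbf T_n^*$ is at least $m^*/n$ at almost every sample.*

*(ii) Every regression and $\mathbf y$-affine equivariant estimator has BP at most $m^*/n$ on a set of samples of positive Lebesgue measure.*

Thus, under any everywhere positive density, $m^*/n$ is exactly the largest BP that an equivariant estimator can guarantee with probability one. Part (ii) assumes neither continuity nor invariance under permutations of the observations. Its proof uses the formula of Brakensiek, Gopi, & Makam (2023) for generic intersections of subspaces, which was developed in coding theory.

### 2.4. Influence Function

Write $H_{\varepsilon,\mathbf z}=(1-\varepsilon)H+\varepsilon\delta_{\mathbf z}$, where $\delta_{\mathbf z}$ is a point mass.

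**Proposition 4** *Fix $p$ and $q$, and let $H$ have a density and a finite first moment. Suppose that, for each $\mathbf z$ and all small $\varepsilon\ge0$, $\mathbf T_n^0$ converges in probability under $H_{\varepsilon,\mathbf z}$ to a value $\mathbf T(H_{\varepsilon,\mathbf z})$. Then so does $\mathbf T_n^*$. The two limiting functionals therefore have the same influence function at $H$, whenever it exists.*

For the DWR-PD functional at a spherical $H$, this is the bounded function obtained in Proposition 4 of Dutta & Genton (2017), under the conditions given there.

## 3. EVALUATION OF THE OPTIMUM

### 3.1. An Explicit Formula

For $1\le t\le q$ define
$$h_t=\min\left\{\frac{tn+w_t}{2t},\ \min_{\substack{1\le b\le t-1\\0\le a\le b}}\frac{\binom t2d+(b-a)w_t+\binom{b+1}2n}{bt+\binom{b+1}2-\binom{a+1}2}\right\},\qquad \bar h=\max_{1\le t\le q}h_t. \tag{5}$$
Here $a$ and $b$ are integers. The inner minimum is absent for $t=1$, so that $h_1=(n+p)/2$.

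**Proposition 5** *Let $n\ge d+3$. Then*
$$m^*\ge n-\lfloor\bar h\rfloor\ge\lfloor (n-d+2)/2\rfloor.$$
*If also $n\le5d$, then for every $1\le t\le q$,*
$$m^*\le n-h_t+\min(2^t+5t,\ 13n^{2/3}).$$

### 3.2. Attainment of the Classical Bound

Put $n_0=\max\{3p+4q,\ \min(3p+14q/3,\ 2p+5q)\}$.

**Proposition 6** *Let $n\ge d+3$. If $n\ge n_0$, then $m^*=n-\lfloor\bar h\rfloor=\lfloor (n-p+1)/2\rfloor$. If $n<n_0$ and $q\ge3$, then*
$$m^*\le\frac{n-p}2-\min\left(\frac q4,\frac{n_0-n}8\right)+23.$$

For large $q$ the threshold $n_0$ is therefore sharp up to an absolute constant. Since $n_0\le5d$, the two propositions together give
$$0\le m^*/n-(1-\bar h/n)\le13n^{-1/3}$$
for all $p$, $q$ and $n\ge d+3$. Table 1 shows the size of the gain. Its first row has the dimensions of the school data analyzed by Dutta & Genton (2017).

TABLE 1: Values of $n\times\mathrm{BP}$. The column $n-\lfloor\bar h\rfloor$ is an almost sure lower bound for $\mathbf T_n^*$. Proposition 6 shows that it equals $m^*$ in the first and last rows.

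| $n$ | $p$ | $q$ | DWR-PD, (1) | $n-\lfloor\bar h\rfloor$ | Bound (2) |
|---|---|---|---|---|---|
| 70 | 5 | 3 | 31 | 33 | 33 |
| 200 | 2 | 98 | 50 | 58 | 99 |
| 300 | 2 | 98 | 100 | 122 | 149 |
| 400 | 2 | 98 | 150 | 188 | 199 |
| 500 | 2 | 98 | 200 | 249 | 249 |

## 4. CONCLUSIONS

Blocking families determine the optimal almost sure BP of equivariant multivariate regression, including location. Under the conditions of Proposition 2, the optimum can be reached without changing the large sample behaviour of DWR-PD.

The results have three limitations. First, the guarantee in Proposition 3(i) needs more than general position, and we claim nothing on the exceptional null set. Second, (4) involves all subsets of size $h^*$, and the resulting bias bound is very large, so the estimator establishes attainability and is not a practical algorithm. Third, for $n<n_0$ the exact value is given by the finite problem (3), and we have evaluated it only to the accuracy stated in Proposition 5.

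## APPENDIX

Let $\eta_i\in\mathcal A$ denote the $i$th response coordinate. For an index set $R$, let $\mathcal N(R)$ be the space of $f\in\mathcal A$ that vanish at all $\mathbf z_j$ with $j\in R$. Points of $\mathbb R^k$ are in *general position* if any $k+1$ of them are affinely independent. Lemmas 1–5 follow the proofs of the propositions and do not depend on their conclusions.

**Proof of Proposition 1.** We may assume that a regular set exists. Let $S_*$ be one with the smallest constant, $\kappa_*$. By Lemma 1, $h^*\ge d+2$, and any two sets of size $h^*$ share at least $p+1$ indices. Hence (K2) gives, for regular $S$ and $S'$,
$$\|\phi\|_S\le\kappa_S\|\phi\|_{S'}\qquad(\phi\in\mathcal A_x). \tag{6}$$
Put $c_S=3^q\kappa_S^{q+2}$. We claim that for each $j\in S_*$ there is $\hat{\mathbf y}_j\in\mathbb R^q$ with
$$|f(\hat{\mathbf y}_j,\mathbf x_j)|\le c_S\|f\|_S\quad\text{for all }f\in\mathcal A\text{ and all regular }S. \tag{7}$$

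Suppose not. Each $S$ imposes a convex constraint on $\hat{\mathbf y}_j$. By Helly's theorem, some regular sets $S_0,\dots,S_t$ with $0\le t\le q$ already impose incompatible constraints. Consider the seminorm
$$N(f)=\inf\Big\{\sum_ic_{S_i}\|f_i\|_{S_i}:\ \sum_if_i=f\Big\}.$$
Every linear extension to $\mathcal A$ of the functional $\phi\mapsto\phi(\mathbf x_j)$ on $\mathcal A_x$ is evaluation at some point $(\mathbf y,\mathbf x_j)$. An extension dominated by $N$ would satisfy all $t+1$ constraints. So, by the Hahn–Banach theorem, the functional is not dominated by $N$ on $\mathcal A_x$. After scaling, we obtain $\phi=\sum_if_i\in\mathcal A_x$ with
$$\sum_ic_{S_i}\|f_i\|_{S_i}\le1<|\phi(\mathbf x_j)|.$$
By (6), every regular $S$ satisfies
$$1<\|\phi\|_{S_*}\le\kappa_*\|\phi\|_S\le\kappa_S\|\phi\|_S. \tag{8}$$
Write $\kappa_i=\kappa_{S_i}$ and $M_v=\sum_i\kappa_i^v\|f_i\|_{S_i}$, so that $M_{q+2}\le3^{-q}$.

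We now shorten the representation of $\phi$ until (B1) holds. Suppose that $|S_I|\ge d+3-|I|$ for some $I$ with $|I|\ge2$. Choose $l\in I$ with the smallest $\kappa_l$, and let $I'=I\setminus\{l\}$. Form a set $J\subset S_l$ of size $d+1$ from $d+3-|I|$ indices of $S_I$ and $|I|-2$ further indices.

Since $|I'|=|I|-1$, some combination $\psi=\sum_{i\in I'}\lambda_if_i$, with coefficients not all zero, vanishes at the further indices. Scale it so that all $|\lambda_i|\le1$ and one $\lambda_i$ equals $1$. By (K1),
$$\|\psi\|_{S_l}\le\kappa_l\|\psi\|_J\le\kappa_l\sum_{i\in I'}\|f_i\|_{S_i}.$$
Replace $f_l$ by $f_l+\psi$, and $f_i$ by $(1-\lambda_i)f_i$ for $i\in I'$. The sum is still $\phi$. One term is now zero, and we drop it together with its set. Since $\kappa_l\le\kappa_i$ for $i\in I'$, the new value of $M_{v-1}$ is at most the old value of $2M_{v-1}+M_v\le3M_v$.

After at most $q$ such steps, the remaining family satisfies (B1) and $M_2\le1$. Relabel it so that $\kappa_0$ is smallest. If only one set remains, then $\|\phi\|_{S_0}\le\kappa_0^{-2}$, contrary to (8). Otherwise (B2) fails, because no blocking family has sets of size $h^*$. Then (K3), with $R_i=S_0\cap S_i$, gives
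$$\|\phi\|_{S_0}\le\kappa_0\sum_i\|f_i\|_{S_i}\le M_2/\kappa_0\le1/\kappa_0,$$
again contrary to (8). This proves (7).

Take $J\subset S_*$ of size $p+1$. Its predictors are affinely independent by (K2), so some fit has $\theta(\mathbf x_j)=\hat{\mathbf y}_j$ for $j\in J$. For regular $S$, (6), (K2) and (7) give
$$\|f^\theta\|_S\le\kappa_S\kappa_*\|f^\theta\|_J\le3^q\kappa_S^{q+4}\|f\|_S.$$
Thus $\theta\in\mathcal C$.

The set $\mathcal C$ is closed and convex. The sample does not lie on a hyperplane, so $\mathbf V$ and the quadratic form in (4) are positive definite, and the minimizer exists and is unique. It is a semialgebraic function of the sample and $\theta^0$, so $\mathbf T_n^*$ is Borel. Finally, the maps of Section 2.1 preserve $\mathcal A$ and $\mathcal A_x$. Applying one of them to the sample and the fits leaves $\kappa_S$, $\rho_S$ and the criterion in (4) unchanged, which proves equivariance. □

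**Proof of Proposition 2.** Let $F$ be the distribution, and consider $f\in\mathcal A$ with coefficient vector of unit length. There are $c>0$ and $\gamma<1/2$ such that $F(|f|\le c)\le\gamma$ for all such $f$. Otherwise, compactness and Fatou's lemma would give a nonzero $f$ with $F(f=0)\ge1/2$.

The sets $\{|f|\le c\}$ form a Vapnik–Chervonenkis class. With probability tending to one, each of them therefore contains fewer than $n/2$ observations. Since $h^*>n/2$, we then have $\|f\|_S>c$ for all such $f$ and all $S$ of size $h^*$. The moment assumption gives $\max_j\|\mathbf x_j\|=O_P(n)$, so $\max_S\rho_S(\mathbf T_n^0)=O_P(n)$. The bounds defining $\mathcal C$ are at least $n^5$, and hence $P(\mathbf T_n^0\in\mathcal C)\to1$. □

**Proof of Proposition 3.** (i) By Lemma 2, at almost every sample all sets of size $h^*$ are regular. If at most $m^*-1$ observations are replaced, one such set $S$ is untouched, and $\kappa_S$ is unchanged. The new estimate $\theta$ satisfies
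$$\|\eta_i^\theta\|_S\le3^q\kappa_S^{q+4}\|\eta_i\|_S\qquad(1\le i\le q).$$
This bounds $\theta$, because the predictors in $S$ affinely span $\mathbb R^p$. There are only finitely many sets $S$.

(ii) Take a blocking family $S_0,\dots,S_t$ of sets of size $n-m^*$. This size is at least $d+1$ by Lemma 1. Suppose that $\mathbf T$ is $G$-equivariant and has BP greater than $m^*/n$ almost everywhere.

For a subsample $W$ indexed by $S_l$, let $\beta_l(W)$ be the supremum of $\rho_{S_l}\{\mathbf T(Z)\}$ over all samples $Z$ that agree with $W$ on $S_l$. Put $\beta_l(W)=\infty$ if $W$ lies on a hyperplane. The function $\beta_l$ is $G$-invariant. Its strict upper level sets are analytic, so it is universally measurable. By our supposition and Fubini's theorem, it is finite almost everywhere.

*Step 1: forcing exact fits.* For $\omega\in\mathbb R^{nd}$, form a sample $Z^\varepsilon(\omega)$ by multiplying the $i$th response of observation $j$ by $\varepsilon$ whenever $1\le i\le t$ and $j\in S_i$. Let $W_l^\varepsilon(\omega)$ be the subsample indexed by $S_l$ that is obtained in the same way, but with the multiplications for $i=l$ omitted. Thus $W_0^\varepsilon$ is the restriction of $Z^\varepsilon$ to $S_0$. For $l\ge1$ and $\varepsilon\ne0$, the subsample $W_l^\varepsilon$ differs from the restriction of $Z^\varepsilon$ to $S_l$ by a rescaling of response $l$. Both therefore have the same value of $\beta_l$.

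The linear map $\omega\mapsto W_l^0(\omega)$ is onto the space $\mathcal L_l$ of subsamples in which response $i$ vanishes on $S_l\cap S_i$ for each $i\in\{1,\dots,t\}\setminus\{l\}$. By (B1), Lemma 3 applies to $\mathcal L_l$. Hence Lemma 4 applies to the map $((g,\omega),\varepsilon)\mapsto gW_l^\varepsilon(\omega)$ with $g\in G$. By the invariance of $\beta_l$, there is a sequence $\varepsilon_k\downarrow0$ such that, for almost every $\omega$,
$$\beta_l\{W_l^{\varepsilon_k}(\omega)\}\to\beta_l\{W_l^0(\omega)\}<\infty\qquad(0\le l\le t).$$

Fix such an $\omega$, and let $\theta_k=\mathbf T\{Z^{\varepsilon_k}(\omega)\}$. For large $k$, with norms computed in $Z^{\varepsilon_k}(\omega)$,
$$\|f^{\theta_k}\|_{S_l}\le\beta_l\{W_l^{\varepsilon_k}(\omega)\}\,\|f\|_{S_l}\qquad(f\in\mathcal A).$$
For $l\ge1$ and $f=\eta_l$, the right side is $O(\varepsilon_k)$. The predictors in $S_l$ are fixed and affinely span $\mathbb R^p$, so the first $t$ components of $\theta_k$ tend to zero.

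Now take $l=0$ and $f=\phi-\sum_{i\le t}\eta_i$ with $\phi\in\mathcal A_x$. Then $f^{\theta_k}\to\phi$. It follows that, for almost every $W\in\mathcal L_0$,
$$\|\phi\|_{S_0}\le\beta_0(W)\Big\|\phi-\sum_{i=1}^t\eta_i\Big\|_{S_0}\quad\text{for all }\phi\in\mathcal A_x. \tag{9}$$

*Step 2: moving the hyperplanes.* Put $R_i=S_0\cap S_i$. Let $\Omega$ be the open set of subsamples on $S_0$ that are in general position. The pairs $(W,\mathbf f)$ with $W\in\Omega$ and $\mathbf f=(f_1,\dots,f_t)\in\prod_i\mathcal N(R_i)$ form a smooth vector bundle over $\Omega$. Call $\mathbf f$ *free* if its components are linearly independent modulo $\mathcal A_x$.

For free $\mathbf f$, let $g_{\mathbf f}\in G$ replace the responses by $f_1,\dots,f_t$ and $q-t$ suitable original responses. The choice of the latter can be kept fixed locally. The map $(W,\mathbf f)\mapsto g_{\mathbf f}W$ is a submersion into $\mathcal L_0$. Indeed, for fixed $\mathbf f$ it extends to an affine isomorphism from $\{W:f_i(\mathbf z_j)=0\text{ for all }i\text{ and all }j\in R_i\}$ onto $\mathcal L_0$.

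Preimages of null sets under submersions are null. So (9), the invariance of $\beta_0$ and Fubini's theorem show that, for almost every $W\in\Omega$ and almost every free $\mathbf f$ in its fibre,
$$\|\phi\|_{S_0}\le\beta_0(W)\Big\|\phi-\sum_{i=1}^tf_i\Big\|_{S_0}\quad\text{for all }\phi\in\mathcal A_x. \tag{10}$$
By Lemma 3, $G\mathcal L_0$ contains a nonempty open set $\Omega'\subset\Omega$. If $W=gW'$ with $W'\in\mathcal L_0$, then $(\eta_i\circ g^{-1})_{i\le t}$ is a free element of the fibre over $W$. Over each $W\in\Omega'$, the elements that are not free therefore form a proper algebraic subset of the fibre. By continuity in $\mathbf f$, for almost every $W\in\Omega'$ the inequality (10) holds on the whole fibre, with $\beta_0(W)<\infty$.

*Step 3: the contradiction.* We use the following result of Brakensiek, Gopi, & Makam (2023, Theorem 1.15). Let $R_1,\dots,R_t$ be sets of at most $d+1$ column indices of a generic matrix with $d+1$ rows, and let $V_i$ be the span of the columns in $R_i$. Then
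$$\dim\bigcap_iV_i=\max\Big\{\sum_{k=1}^u|R_{P_k}|-(u-1)(d+1)\Big\},$$
where the maximum is over all partitions of $\{1,\dots,t\}$.

Rescaling the columns does not change their spans. The formula thus holds for the columns $(1,\mathbf z_j)$ of almost every $W$, and (B2) shows that the dimension is at most $p$. The annihilator $\sum_i\mathcal N(R_i)$ of the intersection then has dimension at least $q+1$. Since $\dim\mathcal A_x=p+1$ and $\dim\mathcal A=p+q+1$, there is a nonzero $\phi=\sum_if_i\in\mathcal A_x$ with $f_i\in\mathcal N(R_i)$. This contradicts (10). □

**Proof of Proposition 4.** For $\varepsilon<1/2$, the distribution $H_{\varepsilon,\mathbf z}$ satisfies the assumptions of Proposition 2. □

**Proof of Proposition 5.** The lower bound uses double counting in the manner of Johnson (1962). Take a blocking family of sets of size $h$. Let $k_j$ be the number of $i\ge1$ with $j\in S_i$, and let $w=\sum_{j\in S_0}k_j$. The partition into singletons in (B2) gives $w\le w_t$. Also $th-w=\sum_{j\notin S_0}k_j\le t(n-h)$, so $h\le(tn+w_t)/(2t)$.

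For nonnegative integers $k$ and $a$,
$$\binom k2-ak+\binom{a+1}2=\frac{(k-a)(k-a-1)}2\ge0. \tag{11}$$
Apply this with $a$ for $j\in S_0$ and with $b$ for $j\notin S_0$. Since pairwise intersections have at most $d$ elements,
$$\binom t2d\ge\sum_j\binom{k_j}2\ge aw-\binom{a+1}2h+b(th-w)-\binom{b+1}2(n-h).$$
For $a\le b$ we may replace $w$ by $w_t$. Hence $h\le h_t$, and $m^*\ge n-\lfloor\bar h\rfloor$. Moreover $w_t/t<d$ for $t\le q$. Thus $\bar h<(n+d)/2$, which gives the second inequality.

For the upper bounds, Lemma 1 allows us to assume that $h_t\ge d+1$. Take the random set $Q$ and the numbers $\nu_I$ from Lemma 5. We give each index $j$ a type $Q_j\subset\{0,\dots,t\}$ and put $S_i=\{j:i\in Q_j\}$. If these sets form a blocking family, shrinking them to a common size gives $m^*\le n-\min_i|S_i|$.

For the first bound let $\delta=t/d$. For each nonempty $I$, give type $I$ to $\lfloor(1-\delta)nP(Q=I)\rfloor$ indices, and give the empty type to the rest. Then $|S_I|\le(1-\delta)\nu_I$. Condition (B2) follows, and so does (B1), since $|S_I|\le d-t$ for $|I|\ge2$. As $h_t\le n\le5d$,
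$$|S_i|\ge(1-\delta)h_t-2^t\ge h_t-5t-2^t.$$

The second bound is trivial unless $n>13^3$. Put $r=\min(t,\lceil n^{1/3}\rceil)$, $\Delta=n^{2/3}$ and $\delta=2\Delta/d$. Then $\delta<1$ and $r\le\Delta$.

If $r<t$, modify $Q$ as follows. Intersect it with $\{0,\dots,r\}$. If $0\in Q$, choose an element of $\{1,\dots,r\}$ uniformly and independently, and remove it from $Q$ if it is present. After this change, $\nu_{\{0\}\cup P}\le(d+1)(1-|P|/r)$ for nonempty $P\subset\{1,\dots,r\}$. So (12) holds for partitions of $\{1,\dots,r\}$. Each $\nu_{\{i\}}$ with $i\le r$ has fallen by at most $d/r\le\Delta$.

Whether or not $r<t$, now draw the types independently. Each is empty with probability $\delta$ and is otherwise distributed as $Q$. By Hoeffding's inequality, the probability that some $|S_I|$, $\emptyset\ne I\subset\{0,\dots,r\}$, differs from $(1-\delta)\nu_I$ by more than $\Delta$ is at most $2^{r+2}\exp(-2n^{1/3})<1$. Choose an outcome for which this does not happen.

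For $|I|\ge2$ we have $|S_I|\le d-\Delta\le d-r$, which gives (B1). For $u\ge2$, the sum in (B2) is at most $(1-\delta)w_u+u\Delta$. This is at most $w_u$, because $\delta w_u\ge2(u-1)\Delta$. Removing at most $\Delta$ indices from $S_0$ gives (B2) for $u=1$ as well. Each set then has size at least $h_t-\delta n-3\Delta\ge h_t-13\Delta$. □

**Proof of Proposition 6.** Put $e_t=h_t-(n+p)/2$. Substitution in (5) gives $e_1=0$ and
$$e_2=\min\left\{\frac{q+1}4,\ \frac q2,\ \frac{3p+4q+2-n}6\right\},$$
$$e_3=\min\left\{\frac{q+1}3,\ \frac q2,\ \frac{4p+5q+2-n}4,\ \frac{3p+6q-n}6,\ \frac{9p+14q+8-3n}{18},\ \frac{2p+5q+2-n}8\right\}.$$
Suppose that $n\ge n_0$. Then $e_2\le1/3$ and $e_3\le4/9$. For $t\ge4$, take $b=\lceil t/2\rceil$ and $a=b-1$ in (5) to get
$$e_t\le\frac{t-b}{2(t+1)}\left\{\frac{t+1}b\,p+\frac{(t-1)(t+2)}{b(t-b)}\,q-n\right\}+\frac{t-1}{b(t+1)}.$$
The first two terms in braces sum to at most $5p/2+9q/2$ for even $t$, and to at most $2p+14q/3$ for odd $t$. Both quantities are at most $n_0$; for the former, consider $p\ge q$ and $p<q$ separately. Hence $e_t<1/2$ for all $t$, and $\lfloor\bar h\rfloor=\lfloor (n+p)/2\rfloor$. Proposition 5 and Lemma 1 give the first assertion.

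If $n<n_0$, the displayed formulas give $\max(e_2,e_3)\ge\min\{q/4,(n_0-n)/8\}$. The second assertion follows from Proposition 5, since $n<5d$ and $2^t+5t\le23$ for $t\le3$. □

**Lemma 1.** *If $n\ge d+3$, then $m^*\le\min\{\lfloor (n-p+1)/2\rfloor,\ n-d-1\}$.*

**Proof of Lemma 1.** Two sets that share at most $p$ indices form a blocking family. This gives the first bound.

For the second, take $|S_0|=d+1$. Split $q+1$ of its elements into $t=\lceil(q+1)/2\rceil\le q$ groups $D_i$ of size one or two. Obtain $S_i$ from $S_0$ by replacing $D_i$ with equally many indices outside $S_0$. Then (B2) holds with equality. For (B1), fix $l\in I$, taking $l=0$ if $0\in I$. The sets $D_i$, $i\in I\setminus\{l\}$, are disjoint nonempty subsets of $S_l\setminus S_I$. Hence $|S_I|\le d+2-|I|$. □

**Lemma 2.** *A given index set $S$ of size $h^*$ is regular at almost every sample.*

**Proof of Lemma 2.** Conditions (K1) and (K2) hold with finite constants when the $\mathbf z_j$ and the $\mathbf x_j$ are both in general position.

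Fix one of the finitely many families $R_1,\dots,R_t$ in (K3). Both sides of the inequality are seminorms of $(f_0,\dots,f_t)$ on a finite-dimensional space. The right side vanishes only if $f_0=0$ and $f_i\in\mathcal N(R_i)$ for all $i\ge1$. So it suffices to show that $U=\sum_i\mathcal N(R_i)$ meets $\mathcal A_x$ only at zero. In general position, the partition specified in (K3) gives
$$\dim U\le\sum_k\dim\mathcal N(R_{P_k})=u(d+1)-\sum_k|R_{P_k}|\le q.$$

Identify $\mathcal A$ with the dual of $\mathbb R^{d+1}$, and replace the vectors $(1,\mathbf z_j)$ by arbitrary vectors $\mathbf v_j$ of which any $d+1$ are independent. The bound on $\dim U$ is unchanged. Since $\mathcal A_x$ has codimension $q$, almost every nonsingular linear transformation of the $\mathbf v_j$ makes $U\cap\mathcal A_x=\{0\}$. Such transformations preserve null sets. By Fubini's theorem, $U\cap\mathcal A_x=\{0\}$ for almost every choice of the $\mathbf v_j$. This property is unaffected by rescaling the individual vectors, so it holds for almost every sample. □

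**Lemma 3.** *Let $|S|\ge d+1$ and $K\subset\{1,\dots,q\}$. Let $R_i\subset S$, $i\in K$, satisfy $|R_I|\le d+1-|I|$ for every nonempty $I\subset K$. Let $\mathcal L$ be the space of subsamples on $S$ whose $i$th response vanishes on $R_i$ for each $i\in K$. Then almost every $W\in\mathcal L$ is in general position. The map $(g,W)\mapsto gW$ from $G\times\mathcal L$ to $\mathbb R^{d|S|}$ is a submersion wherever $W$ is in general position.*

**Proof of Lemma 3.** The first assertion is the standard criterion for a pattern of zeros; see Brakensiek, Gopi, & Makam (2023, Section 1.2). In a square matrix of $d+1$ columns $(1,\mathbf z_j)$, no block of prescribed zeros has more than $d+1$ rows and columns in total. By the Frobenius–König theorem, the determinant would be a nonzero polynomial if the first row were also free. By homogeneity in each column, it remains nonzero when that row consists of ones.

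For the second assertion it suffices to take $g$ to be the identity. The image of the derivative contains $\mathcal L$. It also contains every perturbation that adds an affine function of $\mathbf z_j$ to one response. In general position, such a function can take arbitrary values on $R_i$. Hence the derivative is onto. □

**Lemma 4.** *Let $\Phi(v,\varepsilon)$ be a smooth map into $\mathbb R^s$, with $v$ in an open subset of a Euclidean space. Suppose that $\Phi(\cdot,0)$ is a submersion at almost every $v$. Let $\beta$ be universally measurable and finite almost everywhere on $\mathbb R^s$. Then $\beta\{\Phi(\cdot,0)\}$ is finite almost everywhere, and $\beta\{\Phi(\cdot,\varepsilon)\}$ converges to it locally in measure as $\varepsilon\to0$.*

**Proof of Lemma 4.** Near a point of submersion, complete $\Phi(\cdot,0)$ to a diffeomorphism by adjoining some coordinates of $v$. On a small ball $U$, and for small $\varepsilon$, the same completion of $\Phi(\cdot,\varepsilon)$ is injective and uniformly bounded, with Jacobian bounded away from zero. Hence, for some constant $C$ and every Borel set $E$,
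$$\operatorname{Leb}\{v\in U:\Phi(v,\varepsilon)\in E\}\le C\operatorname{Leb}(E).$$
This gives finiteness. By Lusin's theorem, on a bounded set $\beta$ agrees with a continuous function outside a set of arbitrarily small measure. The same bound then gives convergence in measure on $U$. Countably many such balls cover almost every $v$. □

**Lemma 5.** *Let $1\le t\le q$ and $h_t\ge d+1$. There is a random set $Q\subset\{0,\dots,t\}$ for which the numbers $\nu_I=nP(I\subset Q)$ satisfy $\nu_{\{i\}}=h_t$ for all $i$, $\nu_I\le d$ for $|I|\ge2$, and*
$$\sum_{k=1}^u\nu_{\{0\}\cup P_k}\le w_u\quad\text{for every partition of }\{1,\dots,t\}. \tag{12}$$

**Proof of Lemma 5.** Write $h=h_t$, which is less than $n$. Put $\mu_0=w_t/h$ and $\mu_1=(th-w_t)/(n-h)$. Both lie in $[0,t]$, because $d+1\le h\le(tn+w_t)/(2t)$. Let $K_0$ and $K_1$ have means $\mu_0$ and $\mu_1$, each taking values in two consecutive integers between $0$ and $t$.

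With probability $h/n$, let $Q$ consist of $0$ and a uniformly chosen $K_0$-subset of $\{1,\dots,t\}$. Otherwise let it be a uniformly chosen $K_1$-subset of $\{1,\dots,t\}$. Then $\nu_{\{i\}}=h$ for all $i$, and $\nu_{\{0,i\}}=w_t/t\le d$ for $i\ge1$. For $t\ge2$,
$$\binom t2\nu_{\{1,2\}}=h\,E\binom{K_0}2+(n-h)\,E\binom{K_1}2.$$

If $\mu_0\le\mu_1$, choose $0\le a\le b\le t-1$ with $K_0\in\{a,a+1\}$ and $K_1\in\{b,b+1\}$. Equality holds in (11), so the right side equals
$$aw_t-\binom{a+1}2h+b(th-w_t)-\binom{b+1}2(n-h).$$
This is zero if $b=0$, and is at most $\binom t2d$ by (5) otherwise.

If $\mu_0>\mu_1$, note that by (11) each $K_i$ minimizes $E\binom K2$ among nonnegative integer variables with mean $\mu_i$. Comparison with binomial variables gives
$$\nu_{\{1,2\}}\le h(\mu_0/t)^2+(n-h)(\mu_1/t)^2\le h\mu_0/t=w_t/t\le d.$$
By symmetry and inclusion, $\nu_I\le d$ for all $|I|\ge2$ in both cases.

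Finally, the sequence $\gamma(k)=\nu_{\{0,\dots,k\}}$ is convex, since its second difference is
$$nP(\{0,\dots,k\}\subset Q,\ k+1\notin Q,\ k+2\notin Q)\ge0.$$
We have $\gamma(1)=d+1-(q+1)/t$ and $\gamma(t)=\max\{w_t-(t-1)h,0\}\le p$. Hence $\gamma(k)\le d+1-k(q+1)/t$ for $1\le k\le t$. Summing over the blocks of a partition gives (12). □
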